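# Optimal Noise Injection for Generic Multilevel Leakage: A Discrete-to-Continuous Transition at Zero Physical Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Artificial noise protects cryptographic devices against side-channel attacks (SCAs), and its design is usually reduced to choosing the variance of a Gaussian. In this paper, we minimize the mutual information between a finite-valued leakage and its observation over *all* noise distributions of a given power. Without physical noise, discrete noise is known to be optimal when the leakage levels lie on a lattice. We show that typical levels behave differently. For Lebesgue-almost every choice of $k\ge4$ levels, the optimal noise is unique and purely atomic at all sufficiently small powers, and it is unique with a continuous positive density at all sufficiently large powers. The noise entropy needed to come within $\varepsilon$ of the minimum leakage is bounded in the first regime and asymptotic to $\frac{k-2}{2}\log\frac1\varepsilon$ in the second. For a residual set of $k\ge3$ levels and almost every value of the dual variable, the optimal noise is singular continuous. When Gaussian physical noise is present, the optimal artificial noise is instead unique and finitely supported.

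**Index Terms**—Side-channel attacks, mutual information, artificial noise injection, worst-case additive noise, Diophantine approximation.

## I. Introduction

Side-channel attacks (SCAs) recover cryptographic keys from physical measurements, such as the power drawn by a device [1]. Injecting artificial noise is a standard defense, but its power overhead is large [2]. A small device should therefore obtain as much protection as possible from its noise budget.

Jin *et al.* [3] and Woo *et al.* [4] treat this task as the minimization of mutual information. In particular, [4] finds the best allocation of Gaussian noise for every input that satisfies a convexity condition. Gaussian noise is optimal for a Gaussian input [5]. However, a leakage determined by finitely many key, plaintext, and mask bits takes finitely many values. This leaves open which noise distribution should be injected.

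The closest answer is due to Shamai and Verdú [6]. For binary inputs, and more generally for inputs on a lattice, a mixture of two lattice distributions is optimal. This covers an ideal Hamming-weight leakage. The bits of a real device leak with unequal weights [7], so its levels need not lie on any lattice. To our knowledge, the structure of the optimal noise was not known in this case.

We show that the lattice picture does not extend. Suppose that there is no physical noise, so that the defender supplies all of the noise, as in [6]. For almost every set of four or more levels, the optimal noise has a continuous positive density when its power is large (Theorem 2) and is purely atomic when its power is small (Theorem 3). The levels $\{0,1,\sqrt2,\sqrt3\}$ are an explicit example. An arithmetic hypothesis cannot be avoided. For a residual set of levels, the optimal noise is singular continuous for almost every dual variable (Theorem 4). Thus, all three types in the Lebesgue decomposition occur as optimal noises.

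The transition also changes the randomness that a noise generator needs, and we determine this cost in both regimes (Theorem 5). With Gaussian physical noise, the optimal artificial noise is finitely supported (Theorem 1). In the two regimes above, it converges to the atomic or continuous optimum as the physical noise vanishes.

The phenomenon resembles the pinning transition of the Frenkel–Kontorova model [8] and the spectral transitions of quasi-periodic operators. We adapt three ideas from spectral theory: multiscale analysis [9], [10], Gordon's use of Liouville numbers [11], and Simon's Baire-category argument [12]. Our optimality equation is nonlinear, so the results of those works do not apply. We rely instead on a stability inequality for mutual information and on a Cramér–Rao-type comparison of Markov-chain excursions.

## II. System Model and Background

### A. Side-Channel Model

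As in [4], a secret $U$ produces a leakage vector $X^m$, and the attacker observes
$$Y^m=X^m+N^m+Z^m,$$
where the three terms are independent. The physical noise is $Z_i\sim\mathcal N(0,\mathsf Z_i)$ with $\mathsf Z_i\ge0$. The artificial noise $N_i$ has a distribution $\mu_i$ chosen by the designer.

At a single leakage point we drop the index $i$. The input $X$ takes $k\ge2$ values $x\in\mathcal X$, called *levels*, with probabilities $p_x\ge p_*>0$. We write $H=H(X)$ and use natural logarithms. Unless stated otherwise, we rescale so that $\max\mathcal X-\min\mathcal X=1$, and $c,C$ denote positive constants that depend only on the input distribution.

### B. Related Work on Optimal Noise Distributions

*1) Lattice inputs:* Besides [6], Murguia *et al.* [13] minimize mutual information over additive noise supported on the input's uniform quantization grid. They leave the choice of an arbitrary noise alphabet open.

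*2) A continuum of inputs:* Alghamdi *et al.* [14] minimize the largest divergence between the noise and its shifts over a whole interval. There, finiteness of the objective already forces a density. Our objective is at most $H$ for every noise, so no such restriction is built in.

*3) Optimal inputs:* Smith [15] used analyticity to prove that the optimal input of the amplitude-constrained Gaussian channel is discrete. Our Theorem 1 follows his method. Stapmanns *et al.* [16] found transitions between discrete and continuous optimal *inputs* for uniform noise, governed by the cost constraint.

### C. Arithmetic of the Leakage Levels

Let $\Delta=\mathcal X-\mathcal X$, and let $G\cong\mathbb Z^r$ be the additive group generated by $\Delta$. The levels lie on a lattice if the rank $r$ is $1$, and $G$ is dense in $\mathbb R$ if $r\ge2$. For $g\in G$, let $\ell(g)$ be the least number of elements of $\Delta$ that sum to $g$. This length is comparable to the largest absolute coordinate of $g$ in any fixed basis of $G$. We put $G_L=\{g:\ell(g)\le L\}$. A *path* is a sequence of points whose increments lie in $\Delta$.

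We call the levels *Diophantine* if $r\ge2$ and, for every $\sigma>r-1$, there is $c_\sigma>0$ such that
$$|g|\ge c_\sigma\,\ell(g)^{-\sigma}\qquad\text{for all }g\in G\setminus\{0\}.\tag{1}$$

**Example 1.** For a basis $a$ ranging over a bounded subset of $\mathbb R^r$, the set where $|n\cdot a|<|n|^{-\sigma}$ has measure $O(|n|^{-\sigma-1})$. This is summable over $n\in\mathbb Z^r\setminus\{0\}$ when $\sigma>r-1$. By the Borel–Cantelli lemma, almost every set of $k\ge3$ levels is Diophantine of rank $k-1$. Likewise, the weighted Hamming weight $\sum_{j=1}^ra_jb_j$ of $r\ge2$ uniform bits is Diophantine of rank $r$ for almost all weights. Algebraic levels of rank $r\ge2$ satisfy (1) by Schmidt's theorem on linear forms with algebraic coefficients [17].

**Lemma 1.**

(a) If $g\in G$ and $w,w+g$ lie in a closed interval of length at least $2$, they are joined inside that interval by a path of $\ell(g)$ steps with distinct points.

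(b) Let the levels be Diophantine with $r\ge3$. Let $B$ be a compact interval of length at least $4$, let $a,b\in B$, and let $0<h\le1/16$. There is a path $w_0,\dots,w_L$ with $|w_0-a|,|w_L-b|\le3h$ such that the intervals $[w_j-h,w_j+h]$ lie in $B$ and cover no point more than $M$ times, where $LM\le C_Bh^{-2/3}$.

*Proof:* (a) Order the terms of a shortest representation of $g$ as follows. While terms of both signs remain, step toward the midpoint of the interval. After that, the path moves monotonically to $w+g$. Minimality makes its points distinct.

(b) We use the following transference theorem [18, Ch. V, Th. VI]. Suppose that $\operatorname{dist}(n\cdot\alpha,\mathbb Z)\ge\eta$ for all $n\in\mathbb Z^{s}$ with $0<|n|_\infty<Q$. Then for each real $\beta$ there is $n$ with $|n|_\infty\le AQ$ and $\operatorname{dist}(n\cdot\alpha-\beta,\mathbb Z)\le A\eta$, where $A=1+Q^{-s}\eta^{-1}$.

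Take a basis $a_1,\dots,a_r$ of $G$, and set $s=r-1$, $\alpha_i=a_i/a_r$, and $\eta=cQ^{-\sigma}$. It follows that every point of $B-B$ is within $h$ of some $g\in G$ with
$$\ell(g)\le C_{B,\sigma}\,h^{-(\sigma-r+2)/(r-1)}.$$
We can therefore choose the two endpoints at distance at least $h$ from the ends of $B$, and join them by (a) in the shortened interval. By (1), two points of the path within $2h$ of each other are at least $c_\sigma' h^{-1/\sigma}$ steps apart. Hence $M\le1+C_\sigma Lh^{1/\sigma}$. As $\sigma\downarrow r-1$, the exponent of $1/h$ in the resulting bound on $LM$ tends to $1/(r-1)\le1/2$. ∎

## III. Optimal Artificial-Noise Distributions

We keep the objective of [4] and let the distributions vary:
$$\underset{\{\mu_i\}_{i=1}^m}{\text{minimize}}\ \sum_{i=1}^mI(X_i;Y_i)\qquad\text{subject to}\quad\sum_{i=1}^m\int w^2\,d\mu_i\le\mathsf N_0 .$$
In a solution, each $\mu_i$ must be the best noise for the power that it receives. Writing $I(\mu)=I(X;X+N+Z)$ for $N\sim\mu$, we therefore study
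$$\mathcal L(\mathsf N)=\min\Big\{I(\mu):\int w^2\,d\mu\le\mathsf N\Big\}.\tag{2}$$
The minimum exists by weak compactness and lower semicontinuity. If $S$ is a label such that $(S,N)$ is independent of $(X,Z)$, the chain rule gives
$$I(X;Y|S)=I(X;Y)+I(X;S|Y).\tag{3}$$
Thus $I(\mu)$ and $\mathcal L$ are convex for every input.

The function $\mathcal L$ is positive, since no distribution is invariant under a nonzero shift, and it tends to zero at infinity. At each $\mathsf N>0$ it therefore has a supporting line of slope $-\lambda<0$. All solutions of (2) have power $\mathsf N$ and attain
$$\Lambda=\min_\mu\Big\{I(\mu)+\lambda\int w^2\,d\mu\Big\}.\tag{4}$$
We call the minimizers of (4) *$\lambda$-optimal*. They form a convex set, have mean zero, and their power $\mathsf N$ satisfies
$$\lambda\mathsf N\le\Lambda\le H.\tag{5}$$

### A. Positive Physical Noise

**Theorem 1.** If $\mathsf Z>0$ and $\mathsf N>0$, then (2) has a unique solution, and its support is finite.

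*Proof:* Let $\mu$ be $\lambda$-optimal, let $\gamma$ be the density of $Z$, and let $f=\mu*\gamma$. Then $I(\mu)=\int f\,\iota$, where
$$\iota(w)=\sum_xp_x\log\frac{f(w)}{\sum_{x'}p_{x'}f(w+x-x')}.$$
Two applications of Jensen's inequality give
$$\mathbb E[Z^2\mid N+Z=w]\le2\mathsf Z\log\frac{\gamma(0)}{f(w)}\le\mathbb E(w-N)^2.$$
Since $(\log f)'(w)=-\mathbb E[Z\mid N+Z=w]/\mathsf Z$, we obtain $|\iota(w)|=O(1+|w|)$, uniformly over noises of bounded power.

Let $\iota_t$ correspond to $(1-t)\mu+t\delta_n$. Gibbs' inequality gives $\int f\iota_t\le I(\mu)$, so optimality implies $(\gamma*\iota_t)(n)+\lambda n^2\ge\Lambda$. Letting $t\downarrow0$, we find
$$\Psi(n):=(\gamma*\iota)(n)+\lambda n^2-\Lambda\ge0 .$$
Also $\int\Psi\,d\mu=0$. The function $\Psi$ is real analytic and tends to infinity as $|n|\to\infty$. It has finitely many zeros, and they carry $\mu$.

Now mix two solutions equally, and let $f_1,f_2$ be their total-noise densities. By (3), $I(X;S|Y)=0$, so $f_1/f_2$ is invariant under shifts in $\Delta$. This periodic function is a ratio of finite positive sums of exponentials, so it has a limit in $[0,\infty]$ at $+\infty$. It is therefore constant, and the two solutions coincide. ∎

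**Remark 1.** Physical noise cannot increase $\mathcal L(\mathsf N)$. By lower semicontinuity, every weak limit of these solutions as $\mathsf Z\downarrow0$ solves (2) with $\mathsf Z=0$. They therefore converge whenever that solution is unique.

### B. Optimality Conditions Without Physical Noise

From now on, $\mathsf Z=0$. For a distribution $\xi$ of finite power, define its excess cost
$$\Phi(\xi)=I(\xi)+\lambda\int w^2\,d\xi-\Lambda\ge0 .$$
We write $\bar\xi$ for the distribution of $Y$ and $\pi^\xi_x(y)$ for the posterior probability of $X=x$. For the $\lambda$-optimal noise $\mu$ under discussion, $\pi=\pi^\mu$.

**Lemma 2.** Let $\mu$ be $\lambda$-optimal.

(a) $\Phi(\mu*\kappa)\le\lambda\int w^2\,d\kappa$ for every distribution $\kappa$ of finite power.

(b) If $A$ is a Borel set with $A+G=A$ and $\mu(A)>0$, then $\mu(\cdot\,|A)$ is $\lambda$-optimal.

(c) Let $\omega$ be Lebesgue measure or counting measure on a coset of $G$. Let $\xi,\zeta$ have positive densities $f,\tilde f$ with respect to $\omega$, and put $F=f+\tilde f$ and $\chi=\tilde f/F$. For every $g\in\Delta$,
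$$p_*\int\big(\chi(w+g)-\chi(w)\big)^2\min\{F(w),F(w+g)\}\,d\omega\le\Phi(\xi)+\Phi(\zeta).\tag{6}$$

*Proof:* Part (a) follows from data processing and the zero mean of $\mu$. For (b), apply (3) to $S=\mathbf 1\{N\in A\}$, which is a function of $Y$.

For (c), let a fair bit $S$ select $\xi$ or $\zeta$. Then $\Pr(S=1|X=x,Y=y)=\chi(y-x)$. Put $\bar\chi(y)=\Pr(S=1|Y=y)$. By (3) and Pinsker's inequality,
$$\Phi(\xi)+\Phi(\zeta)\ge2I(X;S|Y)\ge2\sum_xp_x\int F(w)\big(\chi(w)-\bar\chi(w+x)\big)^2d\omega .$$
Keep two terms $x,x'$ with $x-x'=g$, replace $w$ by $w+g$ in the second, and use $a^2+b^2\ge(a-b)^2/2$. ∎

The next lemma gives the KKT conditions without assuming a density or a mass function. If $\mu$ has a density or mass function $f$, then $u(w,w')$ below is $\log f(w')-\log f(w)$.

**Lemma 3.** A $\lambda$-optimal $\mu$ has the same null sets as its shifts by $G$. Put $u(w,w+g)=\log\frac{d\mu(\cdot+g)}{d\mu}(w)$. There is a $G$-invariant Borel set $\Omega$ of full measure on which $u(w,w'')=u(w,w')+u(w',w'')$ within each coset, and
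$$\frac{\pi_{x'}(w+x)}{p_{x'}}=e^{u(w,\,w+x-x')}\,\frac{\pi_x(w+x)}{p_x},\tag{7}$$
$$\sum_xp_x\log\frac{p_x}{\pi_x(w+x)}=\lambda w^2-\Lambda,\tag{8}$$
$$|u(w,w+g)|\le C(1+\lambda)(1+w^2),\qquad g\in\Delta.\tag{9}$$

*Proof:* Let $\pi^t$ be the posterior for the noise $(1-t)\mu+t\xi$. Its equivocation is $\mathbb E\log(1/\pi^t_X(Y))$. By Gibbs' inequality, the component $\mu$ contributes at least $1-t$ times its own equivocation. Since $\Phi\ge0=\Phi(\mu)$, we get
$$\sum_xp_x\int\log\frac1{\pi^t_x(w+x)}\,d\xi\le\int(H-\Lambda+\lambda w^2)\,d\xi.\tag{10}$$
All terms on the left are nonnegative, and $\pi^t\to\pi$ holds $\bar\mu$-a.e. as $t\downarrow0$.

First let $\xi$ be the shift by $-x$ of $\bar\mu(\cdot\,|A)$, for an arbitrary set $A$ of positive measure. Fatou's lemma gives
$$p_x\log(1/\pi_x(y))\le H+\lambda(y-x)^2\qquad\bar\mu\text{-a.e.}$$
Hence the shift of $\mu$ by each $x$ is equivalent to $\bar\mu$. The chain rule for Radon–Nikodym derivatives gives additivity and (7), and then (9) follows.

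Next take $\xi=\mu(\cdot\,|A)$ in (10). This gives "$\le$" in (8) almost everywhere. Both sides have the same $\mu$-integral because $\Phi(\mu)=0$, so equality holds. Finally, remove all $G$-translates of the exceptional null sets. ∎

### C. Low-SNR Regime

We compare two smoothed copies of the optimal noise. Both are nearly optimal, so their ratio is nearly invariant under $\Delta$. The following lemma turns this into a uniform estimate. Here $\operatorname{osc}_B$ denotes the maximum minus the minimum on $B$.

**Lemma 4.** Let the levels and $B$ be as in Lemma 1(b). Let $\chi:B\to[0,1]$ be $\delta^{-1}$-Lipschitz with $\delta\le1$, and suppose that
$$\int_{B\cap(B-g)}(\chi(w+g)-\chi(w))^2\,dw\le e_0\qquad\text{for all }g\in\Delta.$$
Then $(\operatorname{osc}_B\chi)^4\le C_B\,e_0\,\delta^{-5/3}$.

*Proof:* Let $\eta=\operatorname{osc}_B\chi>0$ and $h=\eta\delta/16$. Apply Lemma 1(b) to a minimum point and a maximum point of $\chi$. For $|s|\le h$, we have $\chi(w_L+s)-\chi(w_0+s)\ge\eta/2$, and hence
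$$\frac{\eta^2}4\le L\sum_{j<L}\big(\chi(w_{j+1}+s)-\chi(w_j+s)\big)^2 .$$
Integrating over $s$ gives $\eta^2h\le CLMe_0\le C_Bh^{-2/3}e_0$. Thus $\eta^4\le\eta^{11/3}\le C_Be_0\delta^{-5/3}$. ∎

**Theorem 2.** Let $\mathsf Z=0$, and let the levels be Diophantine of rank $r\ge3$. There is $\mathsf N_+<\infty$, depending on the input, such that (2) has a unique solution for every $\mathsf N\ge\mathsf N_+$. This solution has a continuous, strictly positive density on $\mathbb R$.

*Proof:* Let $\mu$ be a solution, and let $m_*$ be the supremum of its mass over closed unit intervals. For $\mathsf N\ge1$, Chebyshev's inequality gives $m_*\ge c\mathsf N^{-1/2}$. By (5),
$$\lambda/m_*\le C\mathsf N^{-1/2}.$$
Choose a unit interval of mass at least $m_*/2$, and let $B$ be the concentric interval of length $4$.

For $n\ge0$, let $f_n$ be the convolution of $\mu$ with the Laplace density $2^{n-1}e^{-2^n|w|}$. Then
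$$\frac{m_*}4\le\int_Bf_n\le4m_*,\qquad f_{n+1}\le2f_n,\qquad\Phi(f_n)\le2\lambda4^{-n},\tag{11}$$
where the last bound is Lemma 2(a). Moreover, $\log f_n$ is $2^n$-Lipschitz. Hence $\chi_n=f_{n+1}/(f_n+f_{n+1})$ is $2^n$-Lipschitz, is at most $2/3$, and satisfies $\max_B\chi_n\ge1/17$.

We claim that $\operatorname{osc}_B\log f_n\le5$ for all $n$. At $n=0$ the oscillation is at most $4$. If the claim holds at $n$, then $f_n\ge cm_*$ on $B$. By (6) and (11), Lemma 4 applies to $\chi_n$ with $\delta=2^{-n}$ and $e_0=C\mathsf N^{-1/2}4^{-n}$. It gives
$$\operatorname{osc}_B\chi_n\le C\mathsf N^{-1/8}2^{-n/12}.$$
For large $\mathsf N$, it follows that $\chi_n\in[1/34,2/3]$ on $B$, and therefore
$$\operatorname{osc}_B\log(f_{n+1}/f_n)\le C\mathsf N^{-1/8}2^{-n/12}.\tag{12}$$
Choose $\mathsf N_+$ so that the right sides of (12) sum to at most $1$. The claim follows by induction.

Consequently $cm_*\le f_n\le Cm_*$ on $B$ for all $n$. On the interior of $B$, the measure $\mu$ thus has a density bounded above and away from zero. Since $1\in\Delta$, (9) extends this property to every bounded interval.

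On any compact interval $B'$ of length at least $4$, the functions $f_n$ are now bounded above and away from zero, uniformly in $n$. The same argument gives (12) on $B'$, with a constant depending on $B'$ and $\mu$. These bounds are summable, and $\int_{B'}f_n\to\mu(B')$. Hence $f_n$ converges uniformly on $B'$ to a continuous positive density of $\mu$.

Finally, apply (6) to two solutions. The ratio of their densities is continuous and invariant under the dense group $G$, so it equals $1$. ∎

### D. High-SNR Regime

We now fix Diophantine levels of rank $r\ge2$ and a $\lambda$-optimal $\mu$, where $\lambda$ is sufficiently large in terms of the input.

Define a Markov chain $(W_j)$ on $\Omega$ as follows. Draw a fresh $X_j\sim p$, draw $X_j'\sim\pi(W_{j-1}+X_j)$, and set $W_j=W_{j-1}+X_j-X_j'$. We start from $W_0\sim\mu$ unless a starting point is given as a subscript. The variables $W_0$ and $W_1$ are conditionally i.i.d. given $Y=W_0+X_1$. Thus the chain is stationary, and its transition operator $P$ is self-adjoint on $L^2(\mu)$ with $0\le P\le1$. Write
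$$\mathcal E(\phi)=\tfrac12\mathbb E\big(\phi(W_1)-\phi(W_0)\big)^2=\mathbb E\operatorname{Var}(\phi(W_0)|Y),\qquad\|\phi\|_A^2=\int_A\phi^2d\mu,$$
and $\|\phi\|=\|\phi\|_{\mathbb R}$. The first lemma localizes the noise near zero.

**Lemma 5.** For all $\phi\in L^2(\mu)$,
$$\int\min(w^2,1)\,\phi^2\,d\mu\le C\mathcal E(\phi)+Ce^{-c\lambda}\|\phi\|^2 .$$

*Proof:* We may assume $\phi\ge0$ and $\|\phi\|=1$. Let $d\xi=\phi^2d\mu$, let $V$ be the left side, and put $b_x=\max(\pi_x,e^{-\lambda})$. By (8) and $\Lambda\le H$,
$$\sum_xp_x\log\frac1{b_x(w+x)}\ge p_*\lambda\min(w^2,1).$$
We integrate this against $\xi$ and use the elementary bound
$$a\log(a/b)\le a-b+C\lambda(\sqrt a-\sqrt b)^2,\qquad0\le a\le e^\lambda b,$$
with $a=\pi_x^\xi$ and $b=b_x$. Since $\sum_xb_x\ge1$, the result is
$$p_*\lambda V\le H_\xi(X|Y)+C\lambda\int\sum_x\Big(\sqrt{\pi^\xi_x}-\sqrt{\pi_x}\Big)^2d\bar\xi+C\lambda e^{-\lambda}.$$
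With $m_j=\mathbb E[\phi(W_0)^j|Y]$, the integral equals $2\mathbb E[m_2-m_1\sqrt{m_2}]\le2\mathcal E(\phi)$.

Under the noise $\xi$, the nearest-level decoder errs with probability $P_e\le CV$. For every $s>0$, Fano's inequality gives
$$H_\xi(X|Y)\le P_e\log(ek/P_e)\le sP_e+ke^{-s}.$$
Take $s=c\lambda$ with $c$ small enough to absorb $sP_e$ into the left side. ∎

Let $T=\min\{j\ge1:W_j=W_0\}$ and $q_K(w)=\Pr_w(T>K)$. The second lemma shows that two nearby points from which the chain almost always returns must nearly coincide.

**Lemma 6.** Let $K\ge\lambda$ be an integer and $\tau=\min(T,K)$. Suppose that $t\in\Omega\cap[-1,1]$ satisfies
$$\lambda\,\mathbb E_t[\tau^4;T>1]\le1/200.\tag{13}$$
Then every $w\in\Omega$ with $|w-t|\le K^{-4}$ satisfies
$$(w-t)^2\le K^{12}\big(q_K(t)+q_K(w)\big).$$

*Proof:* Let $Q_v$ be the distribution of $(X_j,X_j')_{j\le\tau}$ when $W_0=v$. The displacements $S_j=W_j-W_0$ and the time $\tau$ are functions of these pairs alone. Hence all $Q_v$ are positive distributions on one finite set.

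Under every $Q_v$, the variable $X_j$ has distribution $p$ given the past. Therefore (7) and (8) give, for $v,v'\in\Omega$,
$$\mathbb E_v\log\frac{Q_{v'}}{\prod_{j\le\tau}p_{X_j}p_{X_j'}}=\mathbb E_v\,u(v',v'+S_\tau)-\mathbb E_v\sum_{j=0}^{\tau-1}\big(\lambda(v'+S_j)^2-\Lambda\big).$$
The term $u(v',v'+S_\tau)$ vanishes unless $T>K$. By (9), its absolute value is at most $CK^4$ when $|v'|\le3$. Put
$$a_v=\mathbb E_v\tau\in[1,K],\qquad b_v=\mathbb E_v\sum_{j=0}^{\tau-1}(v+S_j).$$
For $|v|\le2$ and $|d|\le1$ with $v,v+d\in\Omega$, subtraction yields
$$0\le D_{\rm KL}(Q_v\|Q_{v+d})\le\lambda(a_vd^2+2b_vd)+CK^4q_K(v).\tag{14}$$
Since $\Omega$ is dense, the right side is nonnegative for all $|d|\le1$. Take $d=\pm\sqrt{q_K(v)}$, or let $d\to0$ if $q_K(v)=0$. This gives $|b_v|\le CK^4\sqrt{q_K(v)}$.

Now let $d=w-t$, and suppose that the conclusion fails. Then $|b_t|,|b_w|\le C|d|K^{-2}$. Since (13) gives $a_t\le2$, (14) implies
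$$D:=D_{\rm KL}(Q_t\|Q_w)\le3\lambda d^2 .$$
Consider the statistic $A=\sum_{j=1}^{\tau-1}(t+S_j)$. It satisfies $|A|\le\tau^2\mathbf 1\{T>1\}$ and
$$|\mathbb E_tA-\mathbb E_wA|=|a_wd+b_t-b_w|\ge|d|/2.\tag{15}$$
On the other hand, let $h=\sqrt{Q_t}-\sqrt{Q_w}$. Then $Q_t-Q_w=2h\sqrt{Q_t}-h^2$ and $\sum h^2\le D$. The Cauchy–Schwarz inequality and (13) give
$$|\mathbb E_tA-\mathbb E_wA|\le2\sqrt{D\,\mathbb E_tA^2}+K^2D\le\Big(2\sqrt{3/200}+3/K\Big)|d|.$$
This contradicts (15). ∎

**Theorem 3.** Let $\mathsf Z=0$, and let the levels be Diophantine of rank $r\ge2$. There is $\mathsf N_->0$, depending on the input, such that (2) has a unique solution for every $0<\mathsf N\le\mathsf N_-$. This solution is purely atomic, its atoms are exactly the points of one coset $t_*+G$, and its entropy is finite.

*Proof:* If $\lambda\le\lambda_0$, then (9) gives $\mu([\frac12,\frac32])\ge c(\lambda_0)\,\mu([-\frac12,\frac12])$, which bounds the power from below. Small power therefore forces large $\lambda$. It suffices to prove the assertions for $\lambda$-optimal noises with $\lambda$ large.

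Define the scales
$$L_0=\lceil\lambda\rceil,\quad\delta_n=L_n^{-r-1},\quad\Gamma_n=\delta_n^{-4},\quad K_n=L_n\Gamma_n,\quad L_{n+1}=K_n^{20},\quad\varepsilon_n=e^{-\sqrt{L_n}}.$$
The quantities $L_j,\delta_j^{-1},\Gamma_j,K_j$ with $j\le n+2$ are bounded by a fixed power of $L_n$. They are negligible against $1/\varepsilon_n$, uniformly in $n$, when $\lambda$ is large.

We construct nested closed intervals $J_n$ of positive length at most $2\delta_n$, with $\mu(J_n)\ge3/4$. By (1) with $\sigma=r$, distinct points of $J_n$ in one coset are more than $10L_n$ steps apart. Let $F_n$ be the complement of $J_n+G_{L_n}$. We prove that, for all $\phi\in L^2(\mu)$,
$$\|\phi\|^2\le\Gamma_n\big(\mathcal E(\phi)+\|\phi\|^2_{J_n}\big),\tag{$A_n$}$$
$$\|\phi\|^2_{F_n}\le K_n\mathcal E(\phi)+\varepsilon_n\|\phi\|^2.\tag{$B_n$}$$
For $n=0,1$, take $J_n=[-\delta_n,\delta_n]$. Lemma 5 gives $(A_0)$, $(A_1)$, $(B_0)$, and $\mu(J_1)\ge7/8$. Assume now that $(A_j)$ holds for $j\le n+1$ and $(B_j)$ holds for $j\le n$.

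*Step 1: Proof of $(B_{n+1})$.* The clusters $z+G_{L_n+1}$, $z\in J_n$, are disjoint. Let $z(w)$ be the center of the cluster containing $w$, and put $z(w)=w$ outside all clusters. Let $\rho(w)$ be the least number of steps from $z(w)$ to $J_{n+1}$. One step changes $\rho$ by at most $3L_n$, and it leaves $\rho$ unchanged unless both endpoints lie in $F_n$.

For $i\ge1$, put $V_i=\{\rho\ge3L_ni\}$ and $m_i=\|\phi\|^2_{F_n\cap V_i}$. Each $V_i$ misses $J_{n+1}$, and $V_M\supset F_{n+1}$ for $M=\lfloor L_{n+1}/(6L_n)\rfloor$. A step that leaves $V_i$ starts in $F_n\cap(V_i\setminus V_{i+1})$. Hence
$$\mathcal E(\phi\mathbf 1_{V_i})\le e_i:=\mathcal E(\phi)+m_i-m_{i+1}.$$
Applying $(A_{n+1})$ and then $(B_n)$ to $\phi\mathbf 1_{V_i}$ gives
$$\|\phi\|_{V_i}^2\le\Gamma_{n+1}e_i,\qquad m_i\le(K_n+\varepsilon_n\Gamma_{n+1})e_i\le2K_ne_i .$$
The second inequality reads $m_{i+1}\le(1-\frac1{2K_n})m_i+\mathcal E(\phi)$. Iterating it, we obtain
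$$\|\phi\|^2_{F_{n+1}}\le\Gamma_{n+1}\big(\mathcal E(\phi)+m_M\big)\le3K_n\Gamma_{n+1}\mathcal E(\phi)+\Gamma_{n+1}e^{-(M-1)/(2K_n)}\|\phi\|^2 .$$
This implies $(B_{n+1})$, because $M\ge K_n^{18}$ and $\sqrt{L_{n+1}}=K_n^{10}$.

*Step 2: Return probabilities.* The spectral theorem gives $\mathbb E(\phi(W_j)-\phi(W_0))^2\le2j\mathcal E(\phi)$. By $(A_n)$, the operator $\mathbf 1_{J_n^c}P\mathbf 1_{J_n^c}$ has norm at most $1-1/\Gamma_n$. Let $O$ be the event that $W_1,\dots,W_{K_n}$ all miss $J_n$. Using $a^2\le2ab+(a-b)^2$ with $a=\phi(W_0)$ and $b=\phi(W_{K_n})$, we find
$$\mathbb E[\phi(W_0)^2;O]\le2e^{-(K_n-1)/\Gamma_n}\|\phi\|^2+2K_n\mathcal E(\phi).\tag{16}$$
Also $\mathbb E[\phi(W_0)^2;W_j\in F_n]\le2\|\phi\|^2_{F_n}+4j\mathcal E(\phi)$.

Suppose that $W_0\in J_n$ and $T>K_n$. Then either $O$ occurs or the chain reaches a different point of $J_n$ by time $K_n$. In the latter case it passes through $F_n$. A union bound and $(B_n)$ yield
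$$\int_{J_n}q_{K_n}\phi^2\,d\mu\le K_n^3\big(\mathcal E(\phi)+\varepsilon_n\|\phi\|^2\big).\tag{17}$$
The same bound holds at every earlier scale.

*Step 3: Construction of $J_{n+2}$.* Let $s$ be half the minimum spacing of the levels. Lemma 5 gives $\Pr(T>1)\le2\mu(|w|\ge s)\le Ce^{-c\lambda}$. Together with (17) for $\phi=1$, this gives
$$\int_{J_{n+1}}\mathbb E_w[\min(T,K_n)^4;T>1]\,d\mu\le CK_0^4e^{-c\lambda}+\sum_{j<n}K_{j+1}^4K_j^3\varepsilon_j .$$
The right side is $o(1/\lambda)$, uniformly in $n$. By Markov's inequality, some $t\in J_{n+1}\cap\Omega$ satisfies both (13) with $K=K_n$ and $q_{K_n}(t)\le8K_n^3\varepsilon_n$.

Set $J_{n+2}=J_{n+1}\cap[t-\delta_{n+2},t+\delta_{n+2}]$. Since $2\delta_{n+1}\le K_n^{-4}$, Lemma 6 applies throughout $J_{n+1}\cap\Omega$. Combining it with (17), we get
$$\|\phi\|^2_{J_{n+1}\setminus J_{n+2}}\le9K_n^{15}\delta_{n+2}^{-2}\big(\mathcal E(\phi)+\varepsilon_n\|\phi\|^2\big).\tag{18}$$
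Insert (18) into $(A_{n+1})$ and absorb the term containing $\varepsilon_n$. As $20\Gamma_{n+1}K_n^{15}\le\delta_{n+2}^{-2}$, this proves $(A_{n+2})$. Taking $\phi=1$ in (18) gives $\mu(J_{n+1}\setminus J_{n+2})\le\sqrt{\varepsilon_n}$. These losses sum to less than $1/8$, which completes the induction.

*Step 4: Structure and uniqueness.* The intervals shrink to a point $t_*$. Thus *every* $\lambda$-optimal noise has an atom of mass at least $3/4$. In particular, no two $\lambda$-optimal noises are mutually singular, since their average would have no such atom.

By Lemma 2(b), $\mu$ is therefore carried by $t_*+G$, and all $\lambda$-optimal noises are carried by the same coset. By Lemma 3, every point of that coset is an atom. By (6), the ratio of two optimal mass functions is constant, which proves uniqueness.

If $\ell(W_0-t_*)>K_{n+1}$, then in its first $K_{n+1}$ steps the chain either misses $J_{n+1}$ or visits $J_{n+1}\setminus\{t_*\}$. By (16) and stationarity, this has probability at most $2\varepsilon_{n+1}+2K_{n+1}\sqrt{\varepsilon_n}$. This bound decays faster than any power of $K_{n+2}$, so $\ell(N-t_*)$ has finite mean. Since $|G_L|\le C(1+L)^r$, the entropy of $N$ is finite. ∎

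**Example 2.** For the levels $\{0,1,\sqrt2,\sqrt3\}$ with any positive probabilities, both theorems apply. At small power the optimal noise is carried by a shift of $\mathbb Z+\mathbb Z\sqrt2+\mathbb Z\sqrt3$. At large power it has a continuous density, and every discrete noise is strictly suboptimal.

### E. Levels Close to a Lattice

We next show that Theorems 2 and 3 both fail if (1) is dropped. We first need a statement about *all* optimal noises of a lattice input.

**Lemma 7.** If $r=1$, then for all but countably many $\lambda$, every $\lambda$-optimal noise is carried by finitely many cosets of $G$.

*Proof:* Rescale and translate so that $G=\mathbb Z$, $\min\mathcal X=0$, and $\max\mathcal X=d$. Let $\Lambda(t,\lambda)$ be the minimum in (4) over distributions on $t+\mathbb Z$. We claim that it is real analytic on $\mathbb R\times(0,\infty)$.

The lemma follows from this claim. Since $\Lambda(0,\lambda)\le H$ and $\Lambda(\frac12,\lambda)\ge\lambda/4$, these two functions agree at only countably many $\lambda$. For any other $\lambda$, the periodic function $\Lambda(\cdot,\lambda)$ has finitely many minimizers modulo $1$. The label $S=N\bmod1$ is a function of $Y$. By (3), an optimal noise can use only the minimizing cosets.

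To prove the claim, fix $(t,\lambda)$ and let constants depend on it. The proof of Lemma 3 applies within $t+\mathbb Z$. A minimizing mass function is therefore positive, say $f=e^{\varphi}$, with $|\varphi(w+1)-\varphi(w)|\le C(1+w^2)$ and
$$\mathcal F[\varphi](w):=\sum_xp_x\log\sum_{x'}p_{x'}e^{\varphi(w+x-x')-\varphi(w)}=\lambda w^2-\Lambda(t,\lambda).\tag{19}$$
The chain of Section III-D on this coset is irreducible and positive recurrent. The map $\mathcal F$ is convex, and its derivative at $\varphi$ is $P-1$.

*Tails.* Put $v(w)=\varphi(w-1)-\varphi(w)$. Convexity and (19) give $(1-P)v\ge\lambda(2w-1)$. Let $\theta$ be the first time that $W_j\le1$. For large $w$, optional stopping gives
$$v(w)\ge\mathbb E_w\Big[\sum_{j<\theta}\lambda(2W_j-1)+v(W_\theta)\Big]\ge cw^2,$$
where the last bound uses that steps are bounded by $d$. Stopping is justified by stationarity and $v\in L^1(f)$, since
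$$\mathbb E_w[|v(W_n)|;\theta>n]\le f(w)^{-1}\,\mathbb E[|v(W_n)|;\theta>n]\to0 .$$
The reflected argument handles negative $w$. Let $x^*(w)=d$ for $w>0$ and $x^*(w)=0$ otherwise. We obtain
$$\varphi(w)\le C-c|w|^3,\qquad\pi_{x'}(w+x)\le Ce^{-cw^2}\quad\text{for }x'\ne x^*(w).\tag{20}$$

*Linear equation.* Let $\mathcal B_j$ be the Banach space with norm $\sup_w|F(w)|/(1+|w|)^j$, and write $\langle F\rangle=\sum fF$. By (20), $P(w^2)-w^2\le-c(1+|w|)$ outside a finite set. By irreducibility, the expected number of visits to that set before the first visit to $t$, at time $T_t\ge0$, is uniformly bounded. Hence
$$\mathcal GF(w)=\mathbb E_w\sum_{j<T_t}F(W_j)$$
defines a bounded map $\mathcal B_1\to\mathcal B_2$. If $\langle F\rangle=0$, then $(1-P)\mathcal GF=F$. This holds off $t$ by the Markov property, and at $t$ because both sides have mean zero.

*Perturbation.* The difference $(P-1)\varphi-\mathcal F[\varphi]=\sum_xp_xD_{\rm KL}(\pi(w+x)\|p)$ is bounded. Thus $(P-1)\varphi=\lambda w^2+h$ with $h$ bounded. For a perturbation $v$, write $\mathcal F[\varphi+v]=\mathcal F[\varphi]+(P-1)v+\mathcal R[v]$, where
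$$\mathcal R[v](w)=\sum_xp_x\Big(\log\sum_{x'}\pi_{x'}(w+x)e^{v_{x'}}-\sum_{x'}\pi_{x'}(w+x)v_{x'}\Big)$$
and $v_{x'}=v(w+x-x')-v(w+x-x^*(w))$.

Take $v=\alpha\varphi+z$ with complex $\alpha$ and $z\in\mathcal B_2$. Then $v_{x^*}=0$ and $|v_{x'}|\le C(|\alpha|+\|z\|_{\mathcal B_2})(1+w^2)$. By (20), $(\alpha,z)\mapsto\mathcal R[\alpha\varphi+z]$ is a bounded analytic map from a neighborhood of the origin into $\mathcal B_0$. Its value and derivative vanish at the origin. The analytic implicit function theorem therefore solves
$$z=\mathcal G\big(F-\langle F\rangle\big),\qquad F=\alpha h-\beta w+\mathcal R[\alpha\varphi+z],$$
for small $(\alpha,\beta)$. The solution is real for real parameters.

The function $\tilde\varphi=(1+\alpha)\varphi+z$ satisfies
$$\mathcal F[\tilde\varphi]=\lambda'w^2+\beta w-\Lambda',\qquad\lambda'=(1+\alpha)\lambda,\quad\Lambda'=\Lambda(t,\lambda)-\langle F\rangle .$$
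By (20), $e^{\tilde\varphi}$ normalizes to a distribution of finite power. Let $\tilde\pi$ be its posterior. Every finite-power distribution $\xi$ on $t+\mathbb Z$ then satisfies
$$I(\xi)+\int(\lambda'w^2+\beta w)\,d\xi-\Lambda'=\int D_{\rm KL}(\pi^\xi\|\tilde\pi)\,d\bar\xi\ge0,\tag{21}$$
with equality for $\xi\propto e^{\tilde\varphi}$. Taking $\beta=2\lambda's$ shows that $\Lambda(t+s,\lambda')=\Lambda'+\lambda's^2$, which is analytic. ∎

Recall that a set is *residual* if it contains a countable intersection of dense open sets.

**Theorem 4.** Let $\mathsf Z=0$ and $k\ge3$, and fix the probabilities of the levels. For a residual set of level vectors $\mathbf x\in\mathbb R^k$, the following statements hold.

(a) For every $\lambda>0$, no $\lambda$-optimal noise has an atom.

(b) For Lebesgue-almost every $\lambda>0$, every $\lambda$-optimal noise is singular continuous.

*Proof:* We work in the open set of vectors with distinct entries.

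(a) Let $\mathcal A_j$ be the set of $\mathbf x$ for which some $g\in G$ satisfies $0<|g|<e^{-j\ell(g)}$. It is open. It is dense because, for $k\ge3$, a rational vector has a nontrivial integer relation between $x_2-x_1$ and $x_3-x_1$, which can be perturbed slightly.

Let $\mathbf x\in\bigcap_j\mathcal A_j$, and suppose that a $\lambda$-optimal $\mu$ has an atom $w_0$. By Lemma 2(b), we may assume that $\mu$ is a mass function $f$ on $w_0+G$. Apply (6) to $\mu$ and its shift by $g\in G$. The right side is at most $\lambda g^2$, and
$$\chi(w)=\frac{f(w-g)}{f(w)+f(w-g)} .$$
As $g\to0$ through nonzero values, $f(w_0\pm g)\to0$. Hence $\chi(w_0)\to0$ and $\chi(w_0+g)\to1$.

Join $w_0$ to $w_0+g$ in a fixed bounded interval by Lemma 1(a). Some step changes $\chi$ by at least $1/(2\ell(g))$, and (9) gives $f\ge f(w_0)e^{-C\ell(g)}$ along the path. Thus $\lambda g^2\ge ce^{-C\ell(g)}/\ell(g)^2$, with constants independent of $g$. This contradicts $\mathbf x\in\bigcap_j\mathcal A_j$.

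(b) The minimum $\Lambda$ is upper semicontinuous in $(\mathbf x,\lambda)$. Indeed, by Lemma 2(a) it is the infimum over noises with densities, and for each such noise the objective is continuous. The objective is also jointly lower semicontinuous, and (5) gives tightness. Hence optimal noises along a convergent sequence of parameters have a subsequence converging weakly to an optimal noise for the limit.

Let $\mathcal O_j$ be the set of $(\mathbf x,\lambda)$ for which every optimal noise gives mass greater than $1-2^{-j}$ to some open set of Lebesgue measure less than $2^{-j}$. By the preceding paragraph and the portmanteau theorem, $\mathcal O_j$ is open. By Fatou's lemma, so is
$$\mathcal V_j=\big\{\mathbf x:\operatorname{Leb}\{\lambda\in[1/j,j]:(\mathbf x,\lambda)\notin\mathcal O_j\}<2^{-j}\big\}.$$
By Lemma 7, $\mathcal V_j$ contains every rational vector and is therefore dense.

For $\mathbf x\in\bigcap_j(\mathcal A_j\cap\mathcal V_j)$, the Borel–Cantelli lemma shows that almost every $\lambda$ satisfies $(\mathbf x,\lambda)\in\mathcal O_j$ for all large $j$. Every optimal noise is then singular, and it has no atoms by (a). ∎

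## IV. Randomness Cost of Optimal Noise

A noise generator consumes random bits as well as power. Let $R(\varepsilon)$ be the infimum of $H(N)$ over discrete noises satisfying
$$\mathbb EN^2\le\mathsf N,\qquad I(X;X+N)\le\mathcal L(\mathsf N)+\varepsilon .$$

**Theorem 5.** Let $\mathsf Z=0$, and let the levels be Diophantine of rank $r\ge3$. If $0<\mathsf N\le\mathsf N_-$, then $R(\varepsilon)$ is bounded. If $\mathsf N\ge\mathsf N_+$, then
$$\lim_{\varepsilon\downarrow0}\frac{R(\varepsilon)}{\log(1/\varepsilon)}=\frac{r-1}2 .$$

*Proof:* The first statement follows from Theorem 3. For the second, constants may depend on $\mathsf N$.

*Achievability.* Let $N$ be optimal, and let $a_1,\dots,a_r>0$ be a basis of $G$. Draw $n\in\mathbb Z^{r-1}$ independently, with probabilities proportional to $e^{-|n|_1/L}$, and put
$$S=\Big(N-\sum_{i<r}n_ia_i\Big)\bmod a_r .$$
Given $S$, the noise is determined by $n$ and $\lfloor N/a_r\rfloor$. Hence $H(N|S)\le(r-1)\log L+C$.

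Fix $x_0\in\mathcal X$, and let $\nu(X)$ be the first $r-1$ coordinates of $X-x_0$. Given $Y$, the label $S$ is a function of $n+\nu(X)$. The log-likelihood ratios of $n+\nu(X)$ between levels are at most $C/L$. Therefore
$$I(X;S|Y)\le I(X;n+\nu(X))\le C/L^2,$$
and (3) gives $I(X;Y|S)\le\mathcal L(\mathsf N)+C/L^2$.

By Carathéodory's theorem, four conditional distributions of $N$ suffice to match the averages of power, mutual information, and entropy. Their mixture has power $\mathsf N$, leakage at most $\mathcal L(\mathsf N)+C/L^2$, and entropy at most $H(N|S)+\log4$. Take $L=\sqrt{C/\varepsilon}$.

*Converse.* Let $f$ be the density from Theorem 2, and put $\bar f(y)=\sum_xp_xf(y-x)$. By continuity, (8) holds at every real $w$ for $\pi_x(y)=p_xf(y-x)/\bar f(y)$.

Write an admissible mass function as $\xi(w)=f(w)\psi(w)^2$ with $\psi\ge0$, and put $m_j(y)=\sum_x\pi_x(y)\psi(y-x)^j$. As in (21), integration of (8) gives $\Phi(\xi)=\int D_{\rm KL}(\pi^\xi\|\pi)\,d\bar\xi$. The Hellinger bound gives
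$$D_{\rm KL}(\pi^\xi\|\pi)\ge2(1-m_1/\sqrt{m_2})\ge1-m_1^2/m_2.$$
Since $\bar\xi(y)=\bar f(y)m_2(y)$, we obtain
$$\varepsilon\ge\Phi(\xi)\ge\sum_y\bar f(y)\big(m_2(y)-m_1(y)^2\big).$$
The functions $\bar f$ and $\pi_x$ are locally bounded away from zero. For every compact interval $B$ and every $g\in\Delta$, it follows that $\|\psi(\cdot+g)-\psi\|_{\ell^2(B)}\le C_B\sqrt\varepsilon$. Lemma 1(a) then gives
$$\|\psi(\cdot+g)-\psi\|_{\ell^2(B)}\le C_BL\sqrt\varepsilon,\qquad g\in\Sigma:=G_L\cap[-1,1].\tag{22}$$

The set $G_{L/2}\subset[-L,L]$ has at least $cL^r$ points. Taking differences in its most populated unit interval shows that $|\Sigma|\ge cL^{r-1}$. Let $\tilde\psi$ be the average of $\psi(\cdot+g)$ over $g\in\Sigma$. By the Cauchy–Schwarz inequality, $\tilde\psi^2\le C_BL^{1-r}$ on $B$.

Take $L=\varepsilon^{-1/2}/\log(1/\varepsilon)$. By (22), the points of $B$ with $\psi>2\tilde\psi$ have total $\xi$-mass $o(1)$. Every other atom in $B$ has mass at most $C_BL^{1-r}$. Thus
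$$H(\xi)\ge\big(\xi(B)-o(1)\big)\big((r-1)\log L-C_B\big).$$
For $B=[-b,b]$, we have $\xi(B)\ge1-\mathsf N/b^2$. Let $\varepsilon\downarrow0$ and then $b\to\infty$. ∎

**Example 3.** Consider the weighted Hamming weight of a uniform byte, observed without physical noise. For almost all weights, the exact optimum has finite entropy at small power. At large power, coming within $\varepsilon$ of the optimum requires noise entropy $(3.5+o(1))\log_2(1/\varepsilon)$ bits per sample.

## V. Conclusion

We studied the noise distribution that minimizes the mutual information of a finite-valued leakage under a power constraint. With Gaussian physical noise, it is unique and finitely supported. Without physical noise, its type depends on both the power and the arithmetic of the levels. For Diophantine levels of rank at least three, it changes from purely atomic at small power to absolutely continuous at large power, and its randomness cost changes from bounded to logarithmically divergent. For a residual set of levels, it is singular continuous for almost every dual variable.

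Our results do not describe the powers between $\mathsf N_-$ and $\mathsf N_+$, so the existence of a single critical power remains open. The large-power behavior for Diophantine levels of rank two, which include typical three-level inputs, is also open.

## References

[1] P. Kocher, J. Jaffe, and B. Jun, "Differential power analysis," in *Proc. CRYPTO*, 1999, pp. 388–397.

[2] D. Das, S. Maity, S. B. Nasir, S. Ghosh, A. Raychowdhury, and S. Sen, "ASNI: Attenuated signature noise injection for low-overhead power side-channel attack immunity," *IEEE Trans. Circuits Syst. I*, vol. 65, no. 10, pp. 3300–3311, 2018.

[3] S. Jin, M. Xu, R. Bettati, and M. Christodorescu, "Optimal energy efficient design of artificial noise to prevent side-channel attacks," in *Proc. IEEE WIFS*, 2022.

[4] J. Woo, D. Ryu, D. Seo, Y.-S. Kim, N. Lee, Y. Cassuto, and Y. Kim, "Mutual information minimization for side-channel attack resistance via optimal noise injection," arXiv:2504.20556, 2025.

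[5] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[6] S. Shamai (Shitz) and S. Verdú, "Worst-case power-constrained noise for binary-input channels," *IEEE Trans. Inf. Theory*, vol. 38, no. 5, pp. 1494–1511, 1992.

[7] W. Schindler, K. Lemke, and C. Paar, "A stochastic model for differential side channel cryptanalysis," in *Proc. CHES*, 2005, pp. 30–46.

[8] S. Aubry and P. Y. Le Daeron, "The discrete Frenkel–Kontorova model and its extensions. I," *Physica D*, vol. 8, pp. 381–422, 1983.

[9] J. Fröhlich and T. Spencer, "Absence of diffusion in the Anderson tight binding model for large disorder or low energy," *Commun. Math. Phys.*, vol. 88, pp. 151–184, 1983.

[10] J. Fröhlich, T. Spencer, and P. Wittwer, "Localization for a class of one dimensional quasi-periodic Schrödinger operators," *Commun. Math. Phys.*, vol. 132, pp. 5–25, 1990.

[11] A. Ya. Gordon, "The point spectrum of the one-dimensional Schrödinger operator," *Uspekhi Mat. Nauk*, vol. 31, no. 4, pp. 257–258, 1976.

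[12] B. Simon, "Operators with singular continuous spectrum: I. General operators," *Ann. of Math.*, vol. 141, pp. 131–145, 1995.

[13] C. Murguia, I. Shames, F. Farokhi, and D. Nešić, "On privacy of quantized sensor measurements through additive noise," arXiv:1809.03133, 2018.

[14] W. Alghamdi, S. Asoodeh, F. P. Calmon, O. Kosut, L. Sankar, and F. Wei, "Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime," arXiv:2207.00420, 2022.

[15] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, vol. 18, pp. 203–219, 1971.

[16] J. Stapmanns, C. Dias, L. Eilers, T. Kühn, and J.-P. Pfister, "Phase transitions of the additive uniform noise channel with peak amplitude and cost constraint," arXiv:2510.12427, 2025.

[17] W. M. Schmidt, "Simultaneous approximation to algebraic numbers by rationals," *Acta Math.*, vol. 125, pp. 189–201, 1970.

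[18] J. W. S. Cassels, *An Introduction to Diophantine Approximation*. Cambridge Univ. Press, 1957.
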